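# Efficient Distribution-Free Learning of Sparse Polynomial Thresholds over the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized algorithm that learns the region above an unknown $t$-sparse real univariate polynomial of degree at most $D$, under an arbitrary distribution on the plane. It uses $\tilde O(t^{11}/\varepsilon)$ examples, whatever the degree, the coefficients, the margin and the precision of the data. It performs $\mathrm{poly}(t,\log D,1/\varepsilon)$ arithmetic operations on real numbers and returns a decision list. With larger polynomial bounds it tolerates Massart noise and learns bands around sparse polynomials. The threshold results hold for sparse combinations from any Descartes system. In contrast, finding a consistent hypothesis that is itself $t$-sparse and of degree at most $D$ is NP-hard, even with $D$ in unary.

## 1 Introduction

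This paper is about the computational cost of learning a sparse real polynomial from points labeled as lying above or below it.

We work in Valiant's model [Val 84]. Points $(x,y)$ are drawn independently from an unknown distribution on the plane. A point is positive if $y\ge f(x)$ and negative otherwise, where $f$ is an unknown polynomial with at most $t$ terms. With probability $1-\delta$, the learner must produce a hypothesis with error at most $\varepsilon$.

Karpinski and Werther [KW 93] showed that this class has VC dimension between $3t$ and $4t-1$. So $\tilde O(t/\varepsilon)$ examples suffice, however large the degree $D$ is. Their proof of learnability supplies no efficient algorithm, and the standard methods lose either the sample bound or the efficiency:

- Trying all supports keeps the sample small but takes about $D^t$ linear programs.
- Treating the concept as a halfspace in the monomials $1,x,\dots,x^D$ takes time and sample size polynomial in $D$. The strongest result of this kind that we know is due to Diakonikolas, Tzamos and Kane [DTK 23]. Their learner is strongly polynomial and tolerates Massart noise.
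- Learners for sparse halfspaces need a margin [Li 88] or a special distribution [ZSA 20], [ZS 23]. See [GKK 20] for the general problem. Here the features lie on a moment curve and the points may be arbitrarily close to the graph, so neither assumption is available.

Work on sparse interpolation assumes exact values of $f$, either at chosen points [BeT 88] or at given ones [BoT 91].

We show that the class can be learned efficiently with a sample size that does not depend on the degree. We know of no earlier learner whose sample size and operation count are both polynomial in $t$ and $\log D$ on arbitrary real data. The proof uses only the following property of the monomials.

**Definition 1.** Let $X\subseteq\mathbb R$. Functions $u_0,\dots,u_D:X\to\mathbb R$ form a *Descartes system* if
$$\Delta(T;F):=\det\big(u_a(x)\big)_{x\in T,\,a\in F}>0$$
for all finite $T\subseteq X$ and $F\subseteq\{0,\dots,D\}$ of equal size, with rows and columns in increasing order. We call the indices $a$ *exponents* and write $V_F$ for the span of the $u_a$ with $a\in F$. The *support* of $f=\sum c_au_a$ is $\{a:c_a\ne0\}$. We call $f$ *$t$-sparse* if its support has at most $t$ elements.

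Examples are $x^a$ on $(0,\infty)$, the exponentials $e^{\lambda_ax}$, the Gaussians $e^{-(x-\lambda_a)^2}$, and the fractions $1/(x+\lambda_a)$ on $x>-\lambda_0$, where $\lambda_0<\dots<\lambda_D$ [Ka 68]. On a finite set $X$, the columns of any strictly totally positive matrix form a Descartes system.

Our algorithms are given $t$ and $D$. We charge one step for an arithmetic operation, a comparison of reals, a uniform choice from a finite set, or an evaluation of some $u_a$. For monomials an evaluation can be replaced by $O(\log D)$ multiplications. We make the customary measurability assumptions, and $\tilde O$ hides powers of $\log(t/\varepsilon\delta)$.

Our results are the following.

1. Thresholds of $t$-sparse polynomials on $\mathbb R$, or of $t$-sparse combinations from any Descartes system, are learnable by decision lists. The learner uses $\tilde O(t^{11}/\varepsilon)$ examples and an expected $\mathrm{poly}(t,\log D,1/\varepsilon,\log(1/\delta))$ steps (Theorem 9).
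2. Under Massart noise of rate at most $\eta<1/2$, error $\eta+\varepsilon$ is attained with polynomial bounds of the same kind (Theorem 10).
3. Both statements extend, with larger polynomials, to the bands $|y-f(x)|\le\lambda$ around sparse polynomials. Karpinski and Werther use these concepts for regression (Corollary 11).
4. Deciding whether a sample is consistent with a $t$-sparse polynomial of degree at most $D$ is NP-hard, even for $D$ in unary (Theorem 12).

For rational data the *bit* complexity of our polynomial learner is polynomial in $D$, rather than in $\log D$. We do not treat general sparse rational functions or adversarial label noise.

The main tool is an algorithm that looks only at unlabeled points. It lists simple regions, one of which contains a fraction $\Omega(t^{-8})$ of the points and lies, on these points, entirely on one side of $f$.

The idea is to pass a sparse curve $g$ through several consecutive blocks of points. If no block yields such a region, then $f$ crosses $g$ in every block. This reveals the exact sign of a generalized divided difference of $f$, although no value of $f$ is known. Such signs tell us where the exponents of $f$ lie. Since the search for the exponents cannot go on for long, a region must appear.

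Several ingredients are classical. Generalized divided differences and the determinant identities are in [Ka 68] and [Mu 73]. The doubling of weights follows Littlestone [Li 88] and Clarkson [Cl 95]. Building a decision list from homogeneous regions goes back to Rivest [Ri 87], and [DTK 23] does this for halfspaces.

Section 2 constructs the regions. Section 3 derives the learning algorithms, and Section 4 proves the hardness result.

## 2 Finding a Pure Cell

Fix a Descartes system, a multiset $P$ of $m\ge 1$ points in $X\times\mathbb R$, and a $t$-sparse $f=\sum c_au_a$ with support $S$. The algorithm does not know $f$. Put
$$r=30t,\qquad M=12rt,\qquad k=2rM,\qquad \gamma=\frac1{8Mk(k+1)}.$$
Thus $k=O(t^3)$ and $1/\gamma=O(t^8)$.

**Definition 2.** A *cell* is a set of the form
$$\{(x,y):x\in I\cap X,\ y\ge g(x)\}\qquad\text{or}\qquad\{(x,y):x\in I\cap X,\ y\le g(x)\},$$
where $I$ is a closed interval and $g$ is $k$-sparse. We call these *upper* and *lower* cells. A cell is *pure* if the points of $P$ in it are all positive or all negative for $f$.

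### 2.1 Counting sign changes

Let $x_1<\dots<x_N$ be the distinct abscissae in $P$. For a set $F$ of exponents and a function $h$, let $h_F(i)$ be the determinant with rows $x_i,\dots,x_{i+|F|}$ whose columns are the $u_b$, $b\in F$, in increasing order, followed by $h$. In particular $h_\emptyset(i)=h(x_i)$.

The map $h\mapsto h_F$ is linear and vanishes on $V_F$. For $a\notin F$,
$$(u_a)_F(i)=(-1)^{|\{b\in F:\,b>a\}|}\,\Delta\big(\{x_i,\dots,x_{i+|F|}\};F\cup\{a\}\big).\tag{1}$$

For $b\notin F$, Sylvester's determinant identity gives
$$h_{F\cup\{b\}}(i)\,\Delta\big(\{x_{i+1},\dots,x_{i+|F|}\};F\big)=|(u_b)_F(i)|\,h_F(i+1)-|(u_b)_F(i+1)|\,h_F(i),$$
where the empty determinant is $1$. The absolute values account for sorting $b$ into $F$. So $h_{F\cup\{b\}}(i)$ has the sign of the $i$th increment of the sequence $h_F/|(u_b)_F|$. This gives a discrete form of Rolle's theorem:

**(R)** If $i<i'$ and $h_F(i)\le0\le h_F(i')$, then $h_{F\cup\{b\}}(j)\ge0$ for some $i\le j<i'$. The conclusion is strict if either inequality in the hypothesis is strict. The same holds with all signs reversed.

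A *window* is an interval $[\alpha,\beta]$ of indices with $\beta-\alpha\ge|F|$. It is *regular for $F$* if the numbers $f_F(i)$, $\alpha\le i\le\beta-|F|$, are all nonzero and have the same sign.

**Lemma 3.**

(1) Let $\kappa=|F|\ge1$, let $\sigma\in\{1,-1\}$, and let $i_0<\dots<i_\kappa$. Suppose that $h(x_{i_j})>0$ when $\sigma(-1)^{\kappa-j}=1$, and $h(x_{i_j})\le0$ otherwise. Then $\sigma h_F(i)>0$ for some $i_0\le i\le i_\kappa-\kappa$.

(2) If $S\not\subseteq F$, then among pairwise disjoint windows at most $t$ are not regular for $F$.

PROOF. (1) Starting from the empty set, add the elements of $F$ one at a time. At each step apply (R) to every two consecutive selected indices. In the first step, each such pair has one strictly positive value. Hence after $\ell\ge1$ steps we have $\kappa+1-\ell$ increasing indices in $[i_0,i_\kappa-\ell]$ at which the signs alternate strictly and end with $\sigma$. Take $\ell=\kappa$.

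(2) Let $s=|S\setminus F|$, so $1\le s\le t$, and suppose that $s+1$ windows are not regular. Each contains an index with $f_F\ge0$ and an index with $f_F\le0$. Choose one index from each window so that the weak signs alternate.

Add to $F$ all but one element $a$ of $S\setminus F$, obtaining $F^*$. After these $s-1$ applications of (R), the sequence $f_{F^*}$ has a value $\ge0$ and a value $\le0$. But $f_{F^*}=c_a(u_a)_{F^*}$ has a constant nonzero sign by (1). □

The next lemma keeps the abscissae fixed and moves the exponents. Zeros are ignored when counting sign changes.

**Lemma 4.** Let $\mathcal L,\mathcal R$ be sets of exponents, one entirely to the left of the other. Let $A$ be a nonempty set of exponents that lies either strictly between them or outside the convex hull of $\mathcal L\cup\mathcal R$. Let $E_0,\dots,E_p$ be sets of exponents disjoint from $A$, where $E_{i+1}$ arises from $E_i$ by removing an element $L_i\in\mathcal L$ and inserting a new element $R_i\in\mathcal R$. Fix $T\subseteq X$ with $|T|=|E_0|+1$. Then for any reals $e_a$ the sequence
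$$v_i=\sum_{a\in A}e_a\,\Delta(T;E_i\cup\{a\})$$
changes sign at most $|A|-1$ times.

PROOF. We use induction on $|A|$. The case $|A|=1$ is clear.

Put $K_i=E_i\cap E_{i+1}$ and $[ab]_i=\Delta(T;K_i\cup\{a,b\})$. For $a_1<a_2<a_3<a_4$ outside $K_i$, the three-term Plücker relation is
$$[a_1a_3]_i[a_2a_4]_i=[a_1a_2]_i[a_3a_4]_i+[a_1a_4]_i[a_2a_3]_i .$$
Fix $b\in A$. For $a\in A\setminus\{b\}$, the pairs $\{a,b\}$ and $\{L_i,R_i\}$ do not interlace. Therefore
$$[R_ia]_i[L_ib]_i-[L_ia]_i[R_ib]_i=\epsilon_a\,[L_iR_i]_i\,[ab]_i .$$
The sign $\epsilon_a=\pm1$ depends only on the relative order of $a,b,L_i,R_i$, which is the same for every $i$. It follows that
$$\frac{v_{i+1}}{[R_ib]_i}-\frac{v_i}{[L_ib]_i}=\frac{[L_iR_i]_i}{[L_ib]_i[R_ib]_i}\sum_{a\in A\setminus\{b\}}\epsilon_ae_a\,\Delta\big(T;K_i\cup\{b\}\cup\{a\}\big).$$

The left side is the $i$th increment of the sequence $v_i/\Delta(T;E_i\cup\{b\})$. On the right, $K_{i+1}\cup\{b\}$ arises from $K_i\cup\{b\}$ by removing $L_{i+1}$ and inserting $R_i$. By induction the increments change sign at most $|A|-2$ times. Passing from a sequence to its increments loses at most one sign change, and the claim follows. □

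### 2.2 Probes

Put $\mu=m/(2M(k+1))$. Suppose first that some vertical line contains at least $\mu$ points of $P$. Take the upper and the lower cell on this line that are bounded by a median point. A suitable multiple of $u_0$ serves as $g$. Each of the two cells contains at least $\mu/2\ge\gamma m$ points. The upper one is pure if the median point is positive, and otherwise the lower one is pure. In this case the algorithm outputs both cells and stops.

From now on, every vertical line contains fewer than $\mu$ points. Scan $P$ from left to right, one vertical line at a time, and close a *block* as soon as it has at least $\mu$ points. Every block has fewer than $2\mu$ points, so we obtain at least $M(k+1)$ blocks. Use them to form $M$ disjoint windows, each consisting of $k+1$ consecutive blocks.

Let $F$ be a set of $\kappa$ exponents with $1\le\kappa\le k$. Let $P_0,\dots,P_\kappa$ be the first $\kappa+1$ blocks of a window. The *probe* of this window with $F$ is the following procedure.

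1. Choose $p_j\in P_j$ uniformly and independently for $0\le j<\kappa$. Compute the unique $g\in V_F$ whose graph contains these points.
2. For each $j<\kappa$, form the upper and the lower cell of $g$ over the interval spanned by the abscissae of $P_j$. If any of these cells contains fewer than $|P_j|/(4k)$ points, return to step 1.
3. Over the interval spanned by $P_\kappa$, select whichever of the two cells of $g$ contains more points, breaking ties arbitrarily. Put $\sigma=1$ if it is the upper cell and $\sigma=-1$ otherwise.
4. Output the $2\kappa+1$ cells, and return the *answer* $\sigma$.

**Lemma 5.** The expected number of executions of step 1 is at most two, and every output cell contains at least $\gamma m$ points. If none of these cells is pure, then $S\not\subseteq F$. If moreover the window is regular for $F$, then $\sigma$ is the sign of $f_F$ on it.

PROOF. Fix $j<\kappa$ and all $p_i$ with $i\ne j$. The members of $V_F$ through these fixed points have the form $g_0+\lambda w$. Here $w(x)$ is the determinant whose rows correspond to the fixed points, with the row $(u_a(x))_{a\in F}$ inserted in position $j$. By Definition 1, $w$ is positive at all abscissae of $P_j$.

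For $p=(x,y)\in P_j$ put $\lambda(p)=(y-g_0(x))/w(x)$. The upper cell over $P_j$ contains exactly the points with $\lambda(p)\ge\lambda(p_j)$. The lower cell contains exactly those with $\lambda(p)\le\lambda(p_j)$. As $p_j$ is uniform, each of the two cells is too small with probability at most $1/(4k)$. So step 2 rejects with probability at most $1/2$. Every output cell has at least $\mu/(4k)=\gamma m$ points.

Suppose that no output cell is pure. Then each upper cell contains a negative point, at which $g(x)\le y<f(x)$. Each lower cell contains a positive point, at which $f(x)\le y\le g(x)$.

Hence each $P_j$ with $j<\kappa$ has an abscissa where $f-g>0$ and an abscissa where $f-g\le0$. The block $P_\kappa$ has one of the first kind if $\sigma=1$, and one of the second kind if $\sigma=-1$. We can therefore select one abscissa from each block so that Lemma 3(1) applies to $h=f-g$.

Since $g_F=0$, we obtain $\sigma f_F(i)>0$ for an index $i$ such that $i$ and $i+\kappa$ both lie in the window. Both assertions follow. □

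### 2.3 Searching for the support

The algorithm keeps a weight $w_a$ for each exponent $a$, initially $1$. Write $W=\sum_aw_a$. One *round* proceeds as follows.

Let $H$ consist of the $rM$ heaviest exponents, with ties broken by index, or of all exponents if there are fewer. Call the other exponents *light*. Each light exponent has weight at most $W/(rM)$.

Scan the light exponents in increasing order, and close a *group* as soon as its weight reaches $W/r$. Add any remainder to the last group, if there is one. This gives groups $G_1<\dots<G_q$ with $q\le r$. Each group has at least $M$ elements. Each has weight less than $2W/r$, except that the last has weight less than $3W/r$.

If $q\le2$, probe the first window with $H$ and double the weights of all light exponents.

If $q\ge3$, perform the following steps.

1. Choose one of the $M$ windows uniformly. Independently, choose $n_1,\dots,n_q$ uniformly and independently from $\{0,\dots,M-1\}$.
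2. Let $F$ consist of $H$ and the first $n_s$ elements of $G_s$ for every $s$. Let $F_s$ be $F$ together with the next element of $G_s$. Note that $|F_s|\le 2rM=k$.
3. Probe the chosen window with each $F_s$, and let $\sigma_s$ be the answer.
4. Call $s<q$ a *defect* if $\sigma_s\ne\sigma_{s+1}$, and call $q$ a defect if $\sigma_q=\sigma_1$. There is always a defect. For the first defect $s$, double the weights in $G_s\cup G_{s+1}$, where $G_{q+1}=G_1$.

In both cases the doubled set has weight less than $5W/r$. Call the round *good* if it outputs a pure cell or doubles the weight of an element of $S$.

**Lemma 6.** Conditionally on all earlier rounds, a round is good with probability at least $3/4$.

PROOF. If $q\le2$ and no pure cell is output, then $S\not\subseteq H$ by Lemma 5. So the round is good.

Let $q\ge3$, and read indices cyclically. Call $s$ *empty* if $G_s\cup G_{s+1}$ is disjoint from $S$. Let $\alpha$ be the first index of the chosen window. Consider the following two events, which depend only on the choices made in step 1.

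(a) For some $s$ we have $S\not\subseteq F_s$ and the window is not regular for $F_s$.

(b) For some empty $s$, the product $f_{F_s}(\alpha)f_{F_{s+1}}(\alpha)$ is negative if $s<q$, or positive if $s=q$.

Suppose that the round is not good and (a) fails. By Lemma 5, each $\sigma_s$ is the sign of $f_{F_s}(\alpha)$. The selected defect is empty, so (b) holds. It therefore suffices to bound the probabilities of (a) and (b).

The window is independent of the sets $F_s$. By Lemma 3(2), event (a) has probability at most $rt/M$.

For (b), fix an empty $s$, the window, and all $n_j$ other than $n_s$ and $n_{s+1}$. Let $B$ consist of $H$ and the selected elements of the other groups. Put $A=S\setminus B$. If $A$ is empty, both factors in (b) vanish, so assume that it is not.

Now also fix $\nu=n_s+n_{s+1}$. Let $E_i$ consist of $B$, the first $\nu+1-i$ elements of $G_s$, and the first $i$ elements of $G_{s+1}$. When $n_{s+1}=i$, we have $F_s=E_i$ and $F_{s+1}=E_{i+1}$.

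These sets satisfy the hypotheses of Lemma 4 with $\mathcal L=G_s$ and $\mathcal R=G_{s+1}$. Indeed, $A$ is contained in the other groups. It lies outside the convex hull of $\mathcal L\cup\mathcal R$ if $s<q$, and between the two sets if $s=q$.

For $a\in A$, the number of elements of $E_i$ above $a$ is independent of $i$ if $s<q$. If $s=q$, it drops by one at each step. By (1), there is thus a sequence $v_i$ as in Lemma 4, with $T$ the first $|E_i|+1$ abscissae of the window, such that
$$f_{E_i}(\alpha)=v_i\quad(s<q),\qquad\qquad f_{E_i}(\alpha)=(-1)^iv_i\quad(s=q).$$
In both cases the condition in (b) says that $v_iv_{i+1}<0$. By Lemma 4 this holds for at most $t-1$ values of $i$.

There are $2M-1$ values of $\nu$ and $M^2$ pairs $(n_s,n_{s+1})$. So the condition in (b) holds for this $s$ with probability at most $2t/M$. Altogether, the round fails to be good with probability at most $rt/M+2rt/M=1/4$. □

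**Theorem 7.** There is a randomized algorithm which, given a Descartes system, $P$, $t$ and $\delta$, but no labels, outputs $\mathrm{poly}(t,\log D,\log(1/\delta))$ cells, each containing at least $\gamma m$ points of $P$. For every fixed $t$-sparse $f$, with probability at least $1-\delta$ one of these cells is pure. The expected number of steps is $\mathrm{poly}(m,t,\log D,\log(1/\delta))$.

PROOF. Unless the algorithm has stopped at a vertical line, run
$$R=\lfloor4t\log_2(D+1)\rfloor+\lceil8\ln(1/\delta)\rceil+1$$
rounds and collect all cells. By Lemma 6 and the Azuma–Hoeffding inequality, at least $R/2$ rounds are good, except with probability $e^{-R/8}\le\delta$.

Suppose that this happens and that no cell is pure. Each good round then at least doubles $\prod_{a\in S}w_a$. Each round multiplies $W$ by at most $1+5/r$. At the end,
$$2^{R/2}\le\prod_{a\in S}w_a\le W^t\le(D+1)^te^{5Rt/r}=(D+1)^te^{R/6}\le(D+1)^t\,2^{R/4}.$$
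This gives $R\le4t\log_2(D+1)$, a contradiction.

For the running time, store the weights as a step function on $\{0,\dots,D\}$. The set doubled in a round is a union of at most $rM+2$ intervals, so there are never more than $O(RrM)$ pieces. The set $H$ is found by sorting the pieces. The groups are found by binary search on cumulative weights. Each trial in a probe solves a linear system of order at most $k$ and evaluates its solution on at most $m$ points. □

**Remark 8.** Theorem 7 also holds for polynomials on all of $\mathbb R$, with $\gamma/3$ in place of $\gamma$. One of the three sets $x>0$, $x<0$, $x=0$ contains at least a third of $P$. In the first case the monomials form a Descartes system. In the second, substitute $-x$ for $x$, which preserves sparsity. In the third, use the median argument of Section 2.2 with a constant $g$.

## 3 Learning Sparse Polynomials

In this section the targets are the $t$-sparse polynomials of degree at most $D$ on $\mathbb R$, or the $t$-sparse combinations from a Descartes system. In the first case we write $\gamma$ for $\gamma/3$.

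A *decision list* is a sequence of pairs (cell, label). It gives a point the label of the first cell containing it, and the label $+$ if there is none.

The sets $\{y\ge g(x)\}$ with $g$ a $k$-sparse polynomial have VC dimension at most $4k$ [KW 93]. For a Descartes system the same argument gives $2k$. Shattered points have distinct abscissae, and the two alternating labelings yield a $2k$-sparse difference that alternates strictly on them. By Descartes' rule [Ka 68], there are at most $2k$ such points.

We apply Sauer's lemma and count the choices of interval and direction. Cells then cut out at most $(n+1)^d$ subsets of any $n$ points, where $d=4k+3$. Consequently, decision lists of length at most $\rho$ induce at most
$$\Pi(n)=(n+1)^{(d+1)\rho}$$
labelings. This bound does not involve $D$.

**Theorem 9.** Under every distribution, the concepts $\{y\ge f(x)\}$ with $f$ $t$-sparse are learnable by decision lists from
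$$n=O\!\left(\frac{t^{11}}{\varepsilon}\log^2\frac{2t}{\varepsilon\delta}\right)$$
examples, in an expected $\mathrm{poly}(t,\log D,1/\varepsilon,\log(1/\delta))$ steps.

PROOF. Let $P$ be the sample. Apply Theorem 7 to $P$, with failure probability $\delta/(2n)$. Select an output cell whose points in $P$ all have the same label, append it to the list with this label, and delete these points from $P$. Repeat until $P$ is empty. If at some stage there is no such cell, stop and return the current list.

There are at most $n$ stages, so with probability at least $1-\delta/2$ all of them succeed. Each removes at least a fraction $\gamma$ of the remaining points. The resulting list is consistent with the sample and has length at most $\rho=\lfloor\gamma^{-1}\ln n\rfloor+1$.

By [BEHW 89], the probability that some consistent list of this length has error above $\varepsilon$ is at most $2\Pi(2n)2^{-\varepsilon n/2}$. Since $\log\Pi(2n)=O(t^{11}\log^2n)$, this is at most $\delta/2$ for the stated $n$, with a sufficiently large constant. □

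For polynomials and rational examples of $L$ bits, each $g$ is computed directly from original sample points, so rounding is unnecessary and sizes do not accumulate. All numbers then have $\mathrm{poly}(t,D,L,\log(n/\delta))$ bits. The sample size remains independent of both $D$ and $L$.

Because Theorem 7 ignores the labels, it also applies to noisy data. In the *Massart model*, the label of each example $p$ is flipped independently with an unknown probability $\eta(p)\le\eta<1/2$. Error is measured against the noisy labels.

**Theorem 10.** In the Massart model, $\tilde O(t^{19}/\varepsilon^3)$ examples and an expected $\mathrm{poly}(t,\log D,1/\varepsilon,\log(1/\delta))$ steps suffice to find, with probability at least $1-\delta$, a decision list with error at most $\eta+\varepsilon$.

PROOF. Proceed as in Theorem 9, with three changes:

- Use failure probability $\delta/(3n)$ at each stage.
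- Select the output cell and the label for which the fraction of disagreements among the remaining points of the cell is smallest.
- Stop when at most $\varepsilon n/4$ points remain.

The list has length at most $\rho=\lceil\gamma^{-1}\ln(4/\varepsilon)\rceil$.

Condition on the unlabeled sample. Consider the subsets of it that have the form $C\setminus(C_1\cup\dots\cup C_j)$, for cells $C,C_1,\dots,C_j$ with $j<\rho$, and that contain at least $\gamma\varepsilon n/4$ points. There are at most $(n+1)^{d\rho}$ of them. By Hoeffding's inequality, each has a fraction of flipped labels of at most $\eta+\varepsilon/4$, except with total probability
$$(n+1)^{d\rho}\exp(-\gamma\varepsilon^3n/32).$$
This is at most $\delta/3$ for a suitable $n=\tilde O(d\rho/(\gamma\varepsilon^3))=\tilde O(t^{19}/\varepsilon^3)$.

Except with probability $\delta/3$, every stage also offers a cell that is pure for the true labels. Its remaining points form one of the subsets just considered. So the selected rule errs on a fraction at most $\eta+\varepsilon/4$ of the points that it covers. The empirical error of the whole list is therefore at most $\eta+\varepsilon/2$.

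Finally, by [VC 71], the empirical and true errors of all lists of length at most $\rho$ differ by at most $\varepsilon/2$, except with probability $4\Pi(2n)e^{-\varepsilon^2n/32}\le\delta/3$. □

**Corollary 11.** Theorems 9 and 10 hold, with larger polynomial bounds that still leave the sample size independent of $D$, for the concepts $\{|y-f(x)|\le\lambda\}$. Here $f$ is a $t$-sparse polynomial of degree at most $D$, and $\lambda\ge0$ is unknown. The rules of the list now use intersections of two cells.

PROOF. Apply Theorem 7 with sparsity $t+1$. With high probability one output cell is pure for $f-\lambda$. For each output cell, reflect its points by $y\mapsto-y$, apply Theorem 7 to them, and reflect the new cells back.

Within the cell that is pure for $f-\lambda$, with high probability one of the new cells is pure for the condition $-y\ge-f(x)-\lambda$. The intersection of these two cells contains at least a fraction $\gamma^2$ of the points, and the concept is constant on them. The two proofs now apply with $\gamma^2$ and $2d$ in place of $\gamma$ and $d$. □

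## 4 Hardness of Proper Learning

Our hypotheses are not themselves $t$-sparse polynomials. The last theorem shows that some relaxation of this kind is needed, even when time polynomial in $D$ is allowed. Its first step turns sums into products, as is done for the Product Partition problem in [NBCK 10].

**Theorem 12.** Given $t$ and $D$ in unary and a finite set of labeled rational points, it is NP-hard to decide whether some $t$-sparse real polynomial of degree at most $D$ is consistent with the labels.

PROOF. We reduce from 3-Partition, which is NP-hard for unary input [GJ 79]. An instance consists of positive integers $s_1,\dots,s_{3t}\le T$ with sum $tT$. The question is whether they can be divided into triples of sum $T$.

Put $\beta=1+1/(4T)$ and $Q=(CtT)^3$, where $C$ is a large absolute constant. The interval $[Q\beta^{4s_j},Q\beta^{4s_j+1})$ lies in $[Q,4Q]$ and has length at least $Q/(4T)$. For large $x$ there is a prime in $[x,x+x^{2/3}]$ [In 37], so this interval contains at least $3t$ primes. By trial division, choose distinct primes $p_j$, one from each interval. Put
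$$Z=\prod_jp_j,\qquad D=\lfloor Q^3\beta^{4T+3}\rfloor<Q^4 .$$

We claim that $Z$ is a product of $t$ integers from $[1,D]$ exactly when the instance is solvable. A solution gives $t$ distinct products of three primes, each at most $D$. Conversely, a factor that is at most $D$ contains at most three of the primes, so each of the $t$ factors contains exactly three. The bound $D$ forces each corresponding triple to have sum at most $T$. All these sums then equal $T$.

Let $\theta=1/(8tDZ)$ and $x_j=(1+\theta)^j$. Define
$$b_j=1,\quad\tau_j=\frac{\theta^t}{4\cdot3^t}\quad(0\le j<t),\qquad\quad b_t=1+(-1)^{t+1}\theta^tZ,\quad\tau_t=\frac{\theta^t}3 .$$
Label each point $(x_j,b_j+\tau_j)$ positive and each point $(x_j,b_j-\tau_j)$ negative. All these numbers have polynomially many bits. Consistency means that $b_j-\tau_j<f(x_j)\le b_j+\tau_j$ for $0\le j\le t$.

Let $a_1,\dots,a_t$ be distinct exponents in $[0,D]$. Put $z_i=(1+\theta)^{a_i}\le2$ and $Y=\theta^{-t}\prod_i(z_i-1)$. Since $a_i\theta\le z_i-1\le a_i\theta(1+\theta)^D$, we have
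$$\prod_ia_i\ \le\ Y\ \le\ \Big(1+\frac1{4Z}\Big)\prod_ia_i .$$
Thus $|Y-Z|\le1/4$ if $\prod_ia_i=Z$, and $|Y-Z|\ge3/4$ otherwise.

Write $\prod_i(z-z_i)=\sum_j\chi_jz^j$, so that $\chi_t=1$ and $\sum_j|\chi_j|\le3^t$. Every polynomial $f$ with exponents among the $a_i$ satisfies $\sum_j\chi_jf(x_j)=0$. Therefore
$$f(x_t)-b_t=(-1)^{t+1}\theta^t(Y-Z)-\sum_{j<t}\chi_j\,(f(x_j)-1).\tag{2}$$

If the instance is solvable, take the $t$ distinct factors as exponents and interpolate the value $1$ at $x_0,\dots,x_{t-1}$. By (2), $|f(x_t)-b_t|\le\theta^t/4$, so $f$ is consistent.

Conversely, let $f$ be consistent, and pad its support to $t$ exponents. Then (2) gives $|Y-Z|\le1/3+1/4<3/4$. Hence $\prod_ia_i=Z$, and the instance is solvable. □

By the argument of Pitt and Valiant [PV 88], unless $\mathrm{NP}=\mathrm{RP}$, no learner that outputs a $t$-sparse rational polynomial of degree at most $D$ can run in $\mathrm{poly}(t,D,L,1/\varepsilon)$ bit operations on $L$-bit examples. The learner of Theorem 9 meets this time bound with decision lists.

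We have not tried to minimize the exponent $11$. It remains open whether an efficient learner can attain the sample size $\tilde O(t/\varepsilon)$ of [KW 93], and whether Theorem 7 holds for general sparse rational functions.
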